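# Angle-based Multicategory Distance-weighted SVM with Nested Slacks: Exact Conditions for Fisher Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classifier should approach the Bayes rule as data accumulate. The angle-based multicategory distance-weighted support vector machine (MDWSVM) fits one coefficient matrix and two intercepts. Its Fisher consistency has been proved only for a smoothed hinge loss, and only when the gap between the intercepts may vary with the covariate. We tighten two constraints of the MDWSVM program and determine exactly when the resulting convex method is Fisher consistent with $K\ge3$ classes, exact hinge losses and a constant gap. Whenever it is, the excess error is at most $K-1$ times the excess surrogate risk, and this constant is optimal. The intercept stays bounded under any imbalance, and the kernel version is Bayes risk consistent. A change of the program is unavoidable: no sum of the DWD loss and a coercive, label-symmetric convex loss has both Fisher consistency and a bounded intercept.

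**Keywords:** Fisher consistency, Excess risk, Imbalanced data, Support vector machine, Distance-weighted discrimination

## 1. Introduction

Large margin methods are among the standard tools for classification. Two of them have complementary weaknesses in high dimensions. The support vector machine (SVM) is prone to *data piling*. Distance-weighted discrimination (DWD) was designed to avoid this (Marron et al., 2007), but its intercept diverges when one class dominates the sample (Qiao and Zhang, 2015b). Qiao and Zhang (2015a) therefore combined the two losses, giving them a common direction and separate intercepts. Only the SVM intercept is used for prediction.

For more than two classes, Sun, Craig and Zhang (2017) carried this construction into the angle-based framework of Zhang and Liu (2014) and obtained MDWSVM. Their main theorem states that MDWSVM is Fisher consistent for every mixing weight $0<\alpha<1$, provided that the hinge loss is replaced by a smooth, strictly decreasing approximation. Their second theorem bounds the intercept under imbalance.

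The main theorem leaves three things open. It does not cover the hinge loss that is implemented, and it gives no quantitative bound. Moreover, its proof moves the SVM function at a single point $x$ while the DWD function stays fixed. In the fitted model the two functions differ by a constant, so this move is not available. The proof thus treats a pointwise problem in which each $x$ has its own pair of intercepts.

Stronger guarantees are known for methods with one decision function. The hinge loss of Lee et al. (2004) satisfies a linear excess risk bound (Mroueh et al., 2012; see also Ávila Pires and Szepesvári, 2016). The reinforced hinge loss is Fisher consistent exactly when its parameter $\gamma$ is at most $1/2$ (Liu and Yuan, 2011), and Zhang et al. (2016) give its angle-based form. For DWD and related losses there are results on Bayes risk consistency and excess risk with two classes (Wang and Zou, 2018; Fan and Xiang, 2019), and on Fisher consistency with several (Wang and Zou, 2019). Doğan et al. (2016) and Wang and Scott (2023) treat broad families of losses. None of these results applies to two intercepts, whose optimal gap depends on the whole distribution.

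In this paper, we settle all three points. We keep the objective, the variables and the prediction rule of MDWSVM. We measure the SVM slack by the reinforced hinge loss, and we require the DWD slack to be at least the SVM slack. The resulting method is Fisher consistent if and only if $\gamma=0$ or $(1-\alpha)(1-\gamma)\ge1/2$. On this whole region it satisfies a sharp linear excess risk bound, and it keeps a bounded intercept. We also prove that neither change suffices alone. Without them, the error of MDWSVM can be arbitrarily close to one while the Bayes error is arbitrarily close to zero.

Section 2 introduces the method and Section 3 states the results. Section 4 solves a small example exactly, and Section 5 discusses limitations. All proofs are in the appendix.

## 2. Methodology

This section fixes the notation, defines Fisher consistency for two intercepts, and presents the new loss and its implementation.

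### 2.1 Classification and Loss Function

Let $(X,Y)$ be a random pair with $Y\in\{1,\dots,K\}$. Throughout, $K\ge3$ and $c=1/(K-1)$. Write $P_j(x)=\Pr(Y=j\mid X=x)$, and let $R^*=1-E\max_jP_j(X)$ be the Bayes error. The hinge and DWD losses are

$$
\ell_S(t)=(1-t)_+,\qquad \ell_D(t)=\begin{cases}2-t,&t\le1,\\ 1/t,&t>1.\end{cases}\tag{1}
$$

The derivative $\ell_D'$ is continuous. It equals $-1$ on $(-\infty,1]$ and is strictly increasing on $[1,\infty)$.

### 2.2 Angle-based Classification with Two Intercepts

Let $W_1,\dots,W_K\in\mathbb R^{K-1}$ be the unit vertices of a regular simplex centered at the origin. The map $\boldsymbol f\mapsto u=(\langle\boldsymbol f,W_j\rangle)_{j\le K}$ is a linear bijection onto $H=\{u\in\mathbb R^K:\sum_ju_j=0\}$. A function $\boldsymbol f$ predicts a label in $\arg\max_ju_j(x)$. Its misclassification rate, under any measurable rule for ties, is denoted by $R(\boldsymbol f)$.

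A two-intercept method also fits an auxiliary function $\boldsymbol f_0=\boldsymbol f+\Delta$, where $\Delta$ is a constant vector. We write $v$ and $\delta$ for the images of $\boldsymbol f_0$ and $\Delta$ in $H$, so that $v=u+\delta$. A loss $L$ has risk

$$
\mathcal E(\boldsymbol f,\Delta)=E\,L(u(X),\delta,Y).\tag{2}
$$

Let $\mathcal E^*$ be the infimum of (2) over all measurable $\boldsymbol f$ and all $\Delta$. The method is *Fisher consistent* if, for every distribution, every minimizer of (2) satisfies

$$\arg\max_ju_j(X)\subseteq\arg\max_jP_j(X)\quad\text{almost surely}.$$

The constancy of $\Delta$ is the parallel condition of Qiao and Zhang (2015a). The pointwise property studied by Sun et al. (2017) is the special case in which $X$ takes one value.

### 2.3 From MDWSVM to Nested MDWSVM

We call a loss of the form

$$
(1-\alpha)S(u,y)+\alpha\ell_D(u_y+\delta_y),\qquad 0<\alpha<1,\tag{3}
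$$

an *additive hybrid*. MDWSVM takes $S(u,y)=\ell_S(u_y)$, or a smooth approximation of it. The slope of (3) in $u_y$ depends on $\delta_y$. The offsets therefore act as unintended class weights, which can move the decision boundary.

To remove this effect, we start from the reinforced hinge loss of Liu and Yuan (2011), scaled as

$$
\xi_y(u)=\gamma(1-u_y)_++(1-\gamma)\sum_{j\ne y}(c+u_j)_+,\qquad0\le\gamma\le1.\tag{4}
$$

The choice $\gamma=1$ gives the hinge loss of MDWSVM, and $\gamma=0$ gives the loss of Lee et al. (2004). For $0\le\alpha<1$, the *nested MDWSVM* (NMDWSVM) uses

$$
L(u,\delta,y)=\xi_y(u)+\alpha\,\ell_D\big(u_y+\delta_y+\xi_y(u)\big).\tag{5}
$$

Thus DWD measures the distance of an observation after its SVM slack has been added. Since $a_+=a+(-a)_+$ and $\sum_ju_j=0$, the corrected margin is

$$
m_y(u):=u_y+\xi_y(u)=1+\gamma(u_y-1)_++(1-\gamma)\sum_{j\ne y}(-c-u_j)_+ .\tag{6}
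$$

Consequently

$$
L(u,\delta,y)=G(m_y(u),\delta_y)-u_y,\qquad G(m,t)=m+\alpha\ell_D(m+t),\tag{7}
$$

and $1-\alpha\le\partial G/\partial m\le1$. On the simplex with vertices $W_j$, every $m_y$ equals one. There $\delta$ only adds a constant to the loss, however large $\delta$ is.

### 2.4 Implementation of NMDWSVM

Given data $(\boldsymbol x_i,y_i)$, $i\le n$, put $\boldsymbol f(\boldsymbol x)=\boldsymbol xB+\beta_0$ and $\boldsymbol f_0(\boldsymbol x)=\boldsymbol xB+\beta_0^d$, where $B$ has columns $B_1,\dots,B_{K-1}$. NMDWSVM solves

$$
\begin{aligned}
\min\quad&\sum_{i=1}^n\Big\{\alpha\Big(\frac1{r_i}+\eta_i\Big)+(1-\alpha)\xi_i\Big\}\\
\text{s.t.}\quad&r_i=\langle\boldsymbol f_0(\boldsymbol x_i),W_{y_i}\rangle+\eta_i>0,\\
&\eta_i\ge\xi_i\ge\xi_{y_i}(u(\boldsymbol x_i)),\qquad\sum_j\|B_j\|^2\le C.
\end{aligned}\tag{8}
$$

Minimizing over $\eta_i$ and then $\xi_i$ gives (5), which is therefore jointly convex in $(u,\delta)$. Problem (8) is a second-order cone program, and both intercepts are unconstrained. Taking $\gamma=1$ and replacing $\eta_i\ge\xi_i$ by $\eta_i\ge0$ gives exactly program (6) of Sun et al. (2017).

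By (6), $\xi_y(u)\ge\ell_S(u_y)$, so the constraints in (8) are tighter than those of MDWSVM. Hence (5) dominates the MDWSVM loss. If all classes are present, the objective is therefore coercive in $\beta_0$, and also in $\beta_0^d$ when $\alpha>0$, so a solution exists.

## 3. Theoretical Properties

Our main result identifies all the parameter values at which NMDWSVM is Fisher consistent.

**Theorem 1** *Let $K\ge3$, $0\le\alpha<1$ and $0\le\gamma\le1$. NMDWSVM is Fisher consistent if and only if*

$$
\gamma=0\qquad\text{or}\qquad(1-\alpha)(1-\gamma)\ge\tfrac12.\tag{9}
$$

*Under (9), every distribution, every measurable $\boldsymbol f$ and every $\Delta$ satisfy*

$$
R(\boldsymbol f)-R^*\le(K-1)\{\mathcal E(\boldsymbol f,\Delta)-\mathcal E^*\}.\tag{10}
$$

*For each such $(\alpha,\gamma)$, the constant $K-1$ is the smallest possible.*

In particular, $\gamma=0$ gives consistency for every $\alpha$, with no smoothing. For $\alpha\ge1/2$, which includes the value recommended by Sun et al. (2017), it is the only consistent choice. At $\alpha=0$ the auxiliary intercept disappears, and (9) reduces to the threshold of Liu and Yuan (2011). At $\alpha=\gamma=0$, (10) is the bound of Mroueh et al. (2012).

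The purpose of the second intercept is protection against imbalance. The next result is the counterpart of Theorem 3 of Sun et al. (2017), and it holds for arbitrary class sizes.

**Proposition 2** *If every class occurs in the sample, every solution of (8) satisfies*

$$\langle\beta_0,W_j\rangle\le1+(K-1)\sqrt C\max_i\|\boldsymbol x_i\|,\qquad j=1,\dots,K.$$

These two results lead to a guarantee for the fitted classifier. We allow $X$ to lie in a separable Hilbert space, which covers kernels. Fix the laws of $X$ given $Y$, and let a subscript $\pi$ indicate that risks are computed with class proportions $\pi$. Let $A(C,\pi)$ be the infimum of $\mathcal E_\pi(\boldsymbol f,\Delta)-\mathcal E_\pi^*$ over the functions allowed in (8).

**Theorem 3** *Assume (9) and $\|X\|\le\kappa$. Let $\hat{\boldsymbol f}$ be a measurable solution of (8) for an independent, identically distributed sample with class proportions $\hat\pi$.*

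*(a) Whenever all classes occur,*

$$
E\big[R_{\hat\pi}(\hat{\boldsymbol f})\mid y_1,\dots,y_n\big]-R_{\hat\pi}^*\le(K-1)\Big\{A(C,\hat\pi)+\frac{14K^{7/2}(1+\kappa\sqrt C)}{\sqrt n}\Big\}.
$$

*(b) Suppose that $X$ is the feature vector of a continuous kernel on a compact metric space, and that the kernel is universal, meaning that its Hilbert space is uniformly dense in the continuous functions. If all classes have positive probability, $C\to\infty$ and $C/n\to0$, then $R(\hat{\boldsymbol f})\to R^*$ in probability.*

The second term in (a) depends on neither the dimension nor the class sizes, although the auxiliary intercept is unrestricted.

Theorem 1 with $\gamma=1$ shows that nesting alone does not give consistency. One might instead keep the additive form (3) and choose a better $S$. Call $S\ge0$ *admissible* if it is locally Lipschitz in $u$, is unchanged when the labels and the coordinates of $u$ are permuted together, and satisfies $\sum_yS(u,y)\to\infty$ as $\|u\|\to\infty$ in $H$. Convexity is not required. All the losses (4) are admissible.

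**Theorem 4** *Let $K\ge3$ and $0<\alpha<1$.*

*(a) Suppose that $S$ is admissible and (3) is Fisher consistent. For each $N>1$, consider the sample with all $\boldsymbol x_i=0$ and class sizes $1,\dots,1,N$. Its empirical risk has a minimizer with $\langle\beta_0,W_K\rangle\ge\sqrt N-1$.*

*(b) Let $S(u,y)=\ell(u_y)$, with $\ell\ge0$ convex, nonincreasing and nonconstant. Then (3) is Fisher consistent if and only if $\ell=a\ell_D+b$ for constants $a>0$ and $b$.*

By part (a), no admissible additive hybrid has both Fisher consistency and an intercept bound independent of the class sizes. Combined with Proposition 2 at $\alpha=0$, it shows that using (4) without nesting fails for every $\gamma$. By part (b), the only consistent margin loss is DWD itself, so smoothing the hinge does not help. The failure can be complete.

**Proposition 5** *Let $K\ge3$, $0<\alpha<1$ and $\epsilon>0$. There is a distribution with $X\in\{-1,1\}$, all $P_j(x)>0$ and $R^*<\epsilon$, for which every population minimizer of MDWSVM has $R(\boldsymbol f)>1-\epsilon$. This holds for the hinge loss when ties go to the smallest label. It holds under any tie rule for every convex loss that is uniformly close enough to the hinge loss and strictly convex on $[2,\infty)$.*

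The last clause covers the approximation of the hinge loss by large-margin unified machine losses (Liu et al., 2011). Every function on $\{-1,1\}$ is affine, so the failure occurs in a correctly specified linear model. These results do not dispute the pointwise statement of Sun et al. (2017). They show that it does not extend to a constant $\Delta$.

## 4. Example

Take $K=3$ and $\alpha=1/2$. Let the class counts be $(8,1,600)$ at $x=1$ and $(1,8,600)$ at $x=-1$, and let $C$ be large enough for the norm constraint to be inactive. For this empirical distribution, the Bayes rule always predicts class 3 and has error $9/609\approx1.5\%$.

This is the case $T=20$ in the proof of Proposition 5. The symmetric MDWSVM solution is

$$u(1)=(11.5,\,-12.5,\,1),\qquad u(-1)=(-12.5,\,11.5,\,1),\qquad\delta=(-9.5,\,-9.5,\,19).$$

It never predicts class 3, and its error is $601/609\approx98.7\%$. By Theorem 1, every NMDWSVM solution with $\gamma=0$ attains the Bayes error.

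## 5. Discussion

Nesting the two slacks reconciles Fisher consistency with a free auxiliary intercept. It gives an exact consistency region and an optimal linear risk bound while keeping the intercept bounded. No admissible additive hybrid combines these properties.

Our results are theoretical. As in MDWSVM, every observation carries a positive DWD loss when $\alpha>0$, but we have not measured data piling or run simulations. The power of $K$ in Theorem 3 has not been optimized. For linear classifiers, the approximation term $A(C,\pi)$ need not tend to zero.

## Appendix A.

For a weight vector $w$ and the loss under discussion, write $Q_w(u,\delta)=\sum_yw_yL(u,\delta,y)$. Weights need not sum to one, since normalization does not change minimizers. We begin with three lemmas needed for Theorem 4. The first is the known form of the DWD minimizer (compare Wang and Zou, 2019).

**Lemma 1** *Let $p$ have positive entries, and let $v$ minimize $\sum_jp_j\ell_D(v_j)$ on $H$. Then $v_j=\sqrt{p_j/p_{\min}}$ if $p_j>p_{\min}$, and $v_j\le1$ otherwise.*

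**Proof.** Stationarity gives $p_j|\ell_D'(v_j)|=\lambda$ for all $j$, so $\lambda\le p_{\min}$. Some $v_j$ is nonpositive, and for that index $\lambda=p_j$. Hence $\lambda=p_{\min}$, and the claim follows from (1). ■

In the next two lemmas the loss is (3) with $S$ admissible. For positive $p$, the function $Q_p$ is then continuous and coercive on $H\times H$. Call $\delta$ *unsafe* if there are a positive probability vector $q$ with unique largest entry $q_j$ and an open neighborhood $U$ of $\delta$ with the following property: for each $\delta'\in U$, no minimizer of $Q_q(\cdot,\delta')$ has $u_j$ as its unique largest coordinate.

**Lemma 2** *Let $\delta_j>\delta_k$, and let $\bar q$ be a positive probability vector with $\bar q_j=\bar q_k=\max_l\bar q_l$. Suppose that every minimizer $u$ of $Q_{\bar q}(\cdot,\delta)$ with $u_j=\max_lu_l$ has $u_j+\delta_j>1$. Then $\delta$ is unsafe.*

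**Proof.** Otherwise there are $q^n\to\bar q$, $\delta^n\to\delta$ and minimizers $u^n$ of $Q_{q^n}(\cdot,\delta^n)$ whose unique largest coordinate is $u^n_j$. By coercivity we may assume $u^n\to u$. The limit minimizes $Q_{\bar q}(\cdot,\delta)$ and has $u_j=\max_lu_l$, so $u_j+\delta_j>1$.

Let $\tilde u^n$ be $u^n$ with coordinates $j$ and $k$ exchanged. By the symmetry of $S$, the difference $Q_{q^n}(\tilde u^n,\delta^n)-Q_{q^n}(u^n,\delta^n)$ equals

$$
(1-\alpha)(q_j^n-q_k^n)\{S(\tilde u^n,j)-S(u^n,j)\}+\alpha\int_{u_k^n}^{u_j^n}\{q_k^n\ell_D'(s+\delta_k^n)-q_j^n\ell_D'(s+\delta_j^n)\}\,ds.
$$

Divide by $u_j^n-u_k^n>0$. The first term tends to zero because $S$ is locally Lipschitz. The second tends to

$$
\alpha\bar q_j\int_0^1\{\ell_D'(s_t+\delta_k)-\ell_D'(s_t+\delta_j)\}\,dt,\qquad s_t=u_k+t(u_j-u_k).
$$

The integrand is continuous and nonpositive, and it is negative at $t=1$. So the difference is negative for large $n$, contradicting the minimality of $u^n$. ■

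**Lemma 3** *If, for some positive $p$, every minimizer $(u,\delta)$ of $Q_p$ has $\delta$ unsafe, then (3) is not Fisher consistent.*

**Proof.** The optimal offsets form a compact set. Cover it by finitely many neighborhoods $U_1,\dots,U_M$ from the definition, with corresponding vectors $q^1,\dots,q^M$. Consider the distribution on $M+1$ points whose risk is proportional to

$$Q_p(u^0,\delta)+\tau\sum_{i=1}^MQ_{q^i}(u^i,\delta),\qquad\tau>0.$$

Minimizers exist, and they satisfy $Q_p(u^0,\delta)\le\min Q_p+O(\tau)$. For small $\tau$, continuity and coercivity force $\delta\in U_i$ for some $i$. Since $u^i$ minimizes $Q_{q^i}(\cdot,\delta)$, its set of largest coordinates contains a non-Bayes label. ■

**Theorem 1.** *NMDWSVM is Fisher consistent exactly under (9), and then (10) holds with an optimal constant.*

**Proof.** Put $\theta=(1-\alpha)(1-\gamma)$.

*Step 1: (9) implies (10).* Fix a probability vector $p$ and $u,\delta\in H$. Let $j$ maximize $p_j$, let $k$ maximize $u_k$, and put $\epsilon=p_j-p_k$. We construct $\tilde u\in H$ with

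$$
Q_p(u,\delta)-Q_p(\tilde u,\delta)\ge c\,\epsilon.\tag{11}
$$

If $\epsilon=0$, take $\tilde u=u$. Otherwise we transfer score between coordinates, as in Zhang and Liu (2014), keeping $\delta$ fixed.

Note that $u_k\ge0$. Transfer an amount $t\in[0,c]$ from $u_k$ to $u_j$. If $\gamma=0$ or $u_j+t\le1$, no term of (6) increases. By (7), $Q_p$ then decreases by at least $t\epsilon$. Taking $t=c$ proves (11) when $\gamma=0$ or $u_j\le1-c$.

In the remaining case $\theta\ge1/2$ and $u_k\ge u_j>1-c$. First transfer $t_1=(1-u_j)_+<c$ from $u_k$ to $u_j$. This gains at least $t_1\epsilon$ and gives a vector $u'$ with $u_j'\ge1$. Put $t_2=u_k'+c>0$. Then

$$
\sum_{l\ne j,k}(-c-u_l')_+\ge u_j'+u_k'-(K-2)c\ge t_2.
$$

Obtain $\tilde u$ by removing $t_2$ from $u_k'$ and distributing it over the coordinates $l\ne j,k$ in proportion to $(-c-u_l')_+$. Then $\tilde u_k=-c$, and no receiving coordinate rises above $-c$. So no $m_y$ increases, while $m_j$ and $m_k$ each decrease by at least $(1-\gamma)t_2$. The linear term $-\sum_yp_yu_y$ increases by at most $p_kt_2$. This second move therefore gains at least

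$$\{\theta(p_j+p_k)-p_k\}t_2\ge\epsilon t_2/2.$$

Since $t_1+t_2=u_k+c>1$, the total gain is at least $\epsilon/2\ge c\epsilon$. This proves (11).

The construction is measurable in $(p,u,j,k)$. Apply it at each $x$, with $k$ the predicted label. If $\mathcal E(\boldsymbol f,\Delta)$ is finite, integration gives

$$
c\{R(\boldsymbol f)-R^*\}\le\mathcal E(\boldsymbol f,\Delta)-\mathcal E(\tilde{\boldsymbol f},\Delta)\le\mathcal E(\boldsymbol f,\Delta)-\mathcal E^*.
$$

Otherwise (10) is trivial. Applying (10) with ties resolved toward the least probable tied label gives Fisher consistency.

*Step 2: the constant is optimal.* Under (9) we have $\theta>0$. Let $X$ take one value, with $p_1=\dots=p_{K-1}=p_K+\epsilon$ and $0<\epsilon\le\theta p_K$. Define

$$\Phi(M)=\min\Big\{\sum_yp_y\ell_D(z_y):\sum_yz_y=M\Big\}.$$

Lowering $z_K$ shows that $\Phi(K)\le\Phi(M)+p_K(M-K)$ for $M\ge K$. Take $M=\sum_ym_y(u)$, so that $M-K\ge(1-\gamma)(-c-u_K)_+$. Since $\sum_yp_yu_y=-\epsilon u_K$,

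$$
\begin{aligned}
\min_\delta Q_p(u,\delta)&=\sum_yp_ym_y(u)+\alpha\Phi(M)+\epsilon u_K\\
&\ge1+\alpha\Phi(K)+\theta p_K(-c-u_K)_++\epsilon u_K\;\ge\;1+\alpha\Phi(K)-c\epsilon.
\end{aligned}
$$

For $\boldsymbol f=sW_K$ with $0<s\le1$, all $m_y$ equal one, and the best $\Delta$ gives risk $1+\alpha\Phi(K)+s\epsilon$. This pair has excess error $\epsilon$ and excess risk at most $(c+s)\epsilon$. Now let $s\downarrow0$.

*Step 3: failure for $\gamma=1$.* Take a sample with all $\boldsymbol x_i=0$ and class proportions $p_1>\dots>p_K>0$, and regard it as the distribution. By Proposition 2, whose proof does not use Theorem 1, a minimizer has all $u_j\le1$. On that set every $m_y$ equals one, so the minimizer maximizes $\sum_yp_yu_y$ there. Hence $u=(1,\dots,1,1-K)$, which ties labels 1 and 2.

*Step 4: failure for $0<\gamma<1$ and $\theta<1/2$.* Let $g_y=1+\alpha\ell_D'(m_y(u)+\delta_y)$. By (6) and (7), the convex function $Q_w$ has subgradients $(-\lambda,-\mu)$ in $(u,\delta)$, where

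$$
\lambda_j=w_j-\gamma s_jw_jg_j+(1-\gamma)\sigma_j\sum_{y\ne j}w_yg_y,\qquad\mu_j=w_j(1-g_j).
$$

Here $s_j$ and $\sigma_j$ are any subgradients of the positive part at $u_j-1$ and $-c-u_j$, respectively. For a two-point distribution, a candidate is optimal if $\lambda_j$ is constant in $j$ at each point and the sum of the two values of $\mu_j$ is constant in $j$.

Give the two points weights $q$ and $p$, to be chosen. For $D\ge2$, consider

$$
u^q=(1,1,-c,\dots,-c,-1-2c),\quad u^p=(-c,\dots,-c,1),\quad\delta=(-D,\dots,-D,(K-1)D),
$$

where $u^q$ has $K-3$ entries equal to $-c$. At both points $m_K=1$ and $m_y\le5/2$. Thus $g_y=1-\alpha$ for $y<K$, and $g_K=1-\alpha/T^2$ with $T=1+(K-1)D$.

For $0\le t\le1/K$, put $\bar q=\{1-(K-2)t\}/2$ and $\lambda^*=t+\theta(1-t)$. The ratio $\lambda^*/\bar q$ equals $2\theta<1$ at $t=0$ and exceeds one at $t=1/K$. Choose $t\in(0,1/K)$ with

$$1-\gamma(1-\alpha)<\lambda^*/\bar q<1,$$

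and let $q=(\bar q+\epsilon,\bar q-\epsilon,t,\dots,t)$. At the first point $\lambda_K=\lambda^*$. For $3\le j<K$, the possible values of $\lambda_j$ include $[t,\lambda^*]$. For $j=1,2$ they form the interval $[q_j\{1-\gamma(1-\alpha)\},q_j]$, which contains $\lambda^*$ for small $\epsilon>0$. So $\lambda$ can be made constant at this point.

Next put

$$p_j=\frac1{1-\alpha}-q_j\quad(j<K),\qquad p_K=\frac{T^2}{1-\alpha}-q_K.$$

These weights are positive, and the two values of $\mu_j$ sum to $\alpha/(1-\alpha)$ for every $j$. At the second point take $s_K=1$, so that

$$\lambda_K=p_K(1-g_K)+(1-\gamma)p_Kg_K.$$

For $j<K$, the possible values of $\lambda_j$ include $[p_j,\,p_j+(1-\gamma)p_Kg_K]$. We have $p_K(1-g_K)\le\alpha/(1-\alpha)\le p_j$, and $\lambda_K\ge\theta p_K\ge p_j$ for large $D$. So $\lambda_K$ lies in all these intervals.

The candidate is therefore a minimizer. At the first point it ties labels 1 and 2, although 1 is the only Bayes label. ■

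**Proposition 2.** *Every solution of (8) has $\langle\beta_0,W_j\rangle\le1+(K-1)\rho$, where $\rho=\sqrt C\max_i\|\boldsymbol x_i\|$.*

**Proof.** Put $b_j=\langle\beta_0,W_j\rangle$, so that $|u_j(\boldsymbol x_i)-b_j|\le\rho$. Suppose $b_j>1+(K-1)\rho$. Since $b\in H$, some $l$ has $b_l<-c-\rho$. Thus $u_j(\boldsymbol x_i)>1$ and $u_l(\boldsymbol x_i)<-c$ for all $i$.

Transfer a small amount from $b_j$ to $b_l$, keeping $B$ and $\beta_0^d$ fixed. By (4), no slack $\xi_{y_i}$ increases, and those of class $l$ strictly decrease. The map $\xi\mapsto\xi+\alpha\ell_D(v_y+\xi)$ is strictly increasing, so the objective decreases. This is a contradiction. ■

**Theorem 3.** *Under (9), the finite-sample bound (a) and the convergence (b) hold.*

**Proof.** (a) Condition on the labels, and let $n_y$ be the class sizes. For a function class $\mathcal H$ and independent random signs $\varepsilon_i$, put

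$$
\mathcal R_y(\mathcal H)=E\sup_{h\in\mathcal H}\Big|\sum_{i:y_i=y}\varepsilon_ih(\boldsymbol x_i)\Big|.
$$

We use two standard facts (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). By symmetrization, $E\sup_h|\sum_{i:y_i=y}\{h(\boldsymbol x_i)-Eh(\boldsymbol x_i)\}|\le2\mathcal R_y(\mathcal H)$. By contraction, taking positive parts at most doubles $\mathcal R_y$.

Let $\rho=\kappa\sqrt C$ and $\Lambda=K^2(1+\rho)$. By Proposition 2 and $b\in H$, the solution lies in the class $\mathcal F$ of feasible functions with all $|b_j|\le(K-1)^2(1+\rho)$. Over $\mathcal F$, each of the affine functions $u_j$, $u_j-1$ and $-c-u_j$ is bounded by $\Lambda$. By the Cauchy–Schwarz inequality, each has $\mathcal R_y\le\Lambda\sqrt{n_y}$.

By (6), $0\le m_y-1\le K\Lambda$, and the class of functions $m_y-1$ has $\mathcal R_y\le2K\Lambda\sqrt{n_y}$. Subtracting a constant and contracting again gives

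$$
\mathcal R_y\{(m_y-1-\tau)_+:\boldsymbol f\in\mathcal F,\ 0\le\tau\le K\Lambda\}\le6K\Lambda\sqrt{n_y}.
$$

For each $t$, the function $G(\cdot,t)$ is convex with slope in $[0,1]$. So there is a nonnegative measure $\nu_t$ on $[0,K\Lambda]$, of mass at most one, with

$$G(1+s,t)=G(1,t)+\int(s-\tau)_+\,d\nu_t(\tau),\qquad0\le s\le K\Lambda.$$

Let $\hat{\mathcal E}$ be the empirical risk. The constants $G(1,\delta_y)$ cancel in $\hat{\mathcal E}-\mathcal E_{\hat\pi}$. Hence

$$
E\sup_{\boldsymbol f\in\mathcal F,\,\Delta}|\hat{\mathcal E}-\mathcal E_{\hat\pi}|\le\frac2n\sum_y(6K+1)\Lambda\sqrt{n_y}\le\frac{14K^{7/2}(1+\rho)}{\sqrt n}.
$$

For each fixed feasible pair, $E\hat{\mathcal E}(\hat{\boldsymbol f},\hat\Delta)\le E\hat{\mathcal E}(\boldsymbol f,\Delta)=\mathcal E_{\hat\pi}(\boldsymbol f,\Delta)$. Combining these two bounds with (10) proves (a).

(b) Let $\pi$ be the true proportions, and let $(\boldsymbol f,\Delta)$ have finite risk. Replacing $\boldsymbol f$ by zero where $\|\boldsymbol f\|>N$ changes the risk by $o(1)$ as $N\to\infty$. A bounded measurable function can be approximated in $L^1$ by continuous functions, and hence by functions in the kernel space. The loss is Lipschitz in $u$, so $A(C,\pi)\downarrow0$ as $C\to\infty$.

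For fixed $C_0$, the function $A(C_0,\cdot)$ is a difference of two finite infima of linear functions. Each infimum is concave, and so is continuous on the open simplex. Since $\hat\pi\to\pi$ almost surely, $\limsup_nA(C,\hat\pi)\le A(C_0,\pi)$ for every $C_0$. The bound in (a) therefore tends to zero almost surely.

By the conditional Markov inequality, $R_{\hat\pi}(\hat{\boldsymbol f})-R^*_{\hat\pi}\to0$ in probability. Finally, $|R_\pi-R_{\hat\pi}|\le\|\pi-\hat\pi\|_1$ for every classifier. ■

**Theorem 4.** *A consistent admissible additive hybrid has an unbounded intercept, and among convex margin losses only $a\ell_D+b$ gives consistency.*

**Proof.** When $X$ takes one value, the risk separates into a function of $u$ and a function of $v=u+\delta$, and the two are minimized independently.

(a) Any $\delta$ with $\delta_K>1$ is unsafe. To see this, apply Lemma 2 with $j=K$, an index $k$ with $\delta_k<0$, and $\bar q$ uniform, noting that a largest coordinate of $u\in H$ is nonnegative.

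Let $p=(1,\dots,1,N)$. By Lemma 1, every minimizer of $Q_p$ has $v_K=\sqrt N$. If all of them had $u_K<\sqrt N-1$, all optimal offsets would be unsafe. Lemma 3 would then contradict consistency.

(b) Such an $S$ is admissible, and we may assume $\inf\ell=0$. We first show that every $\delta\ne0$ is unsafe. Choose $j,k$ with $\delta_j>\delta_k$. Let $\bar q_j=\bar q_k$, with all other entries equal to $\tau$. Taking $u_j=u_k$ large and then $\tau$ small shows that $\min_uQ_{\bar q}(u,\delta)\to0$ as $\tau\to0$. Here we use $K\ge3$. For small $\tau$, every minimizer thus has $\ell_D(u_j+\delta_j)<1$, that is, $u_j+\delta_j>1$. So Lemma 2 applies.

Suppose that (3) is consistent. By Lemma 3, every positive $p$ admits a minimizer with $\delta=0$. Take $p=(t_1^2,\dots,t_{K-1}^2,1)$ with all $t_j>1$. By Lemma 1, the unique DWD minimizer is $(t_1,\dots,t_{K-1},-\sum_jt_j)$. This vector must also minimize $\sum_yp_y\ell(u_y)$ on $H$. Hence, for some $a$,

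$$
-a\in t_j^2\,\partial\ell(t_j)\quad(j<K),\qquad-a\in\partial\ell\Big(-\sum_jt_j\Big).
$$

Fix $t_1$ at a point where $\ell$ is differentiable, which determines $a$. Varying $t_2$ shows that $-a/t^2\in\partial\ell(t)$ for all $t>1$, and that $-a\in\partial\ell(t)$ for all sufficiently negative $t$. Monotonicity of $\partial\ell$ then gives slope $-a$ on all of $(-\infty,1)$. So $\ell=a\ell_D+b$, and $a>0$ because $\ell$ is nonincreasing and nonconstant.

Conversely, let $\ell=a\ell_D+b$. Up to a constant, the risk is a positive combination of the DWD risks of $\boldsymbol f$ and $\boldsymbol f+\Delta$. Since $\Delta=0$ is allowed, a minimizing $\boldsymbol f$ minimizes the DWD risk, and hence the conditional DWD risk almost surely. If some $P_j(x)=0$, the conditional infimum is zero and is not attained, so such $x$ form a null set. At almost every other $x$, Lemma 1 shows that the largest coordinates of $u(x)$ are Bayes labels. ■

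**Proposition 5.** *MDWSVM can have error above $1-\epsilon$ when the Bayes error is below $\epsilon$.*

**Proof.** Let $z_j=2$ for $3\le j<K$, let $z_K=T\ge2$, and put $D=\frac12\sum_{j\ge3}(z_j-1)>0$. Give the classes at $X=1$ the weights

$$
w_1=\frac4\alpha,\qquad w_2=1,\qquad w_j=\frac{(1+\alpha)z_j^2}{2\alpha}\quad(j\ge3).
$$

Obtain the weights at $X=-1$ by exchanging labels 1 and 2. For large $T$, $\Pr(Y=K)>1-\epsilon$, so $R^*<\epsilon$. It suffices to show that label $K$ is never predicted.

Consider the candidate

$$
u^+=(2+D,\,-K-D,\,1,\dots,1),\qquad\delta=(-D,\,-D,\,z_3-1,\dots,z_K-1),
$$

with $u^-$ obtained from $u^+$ by the same exchange. Then $v^+=(2,-K-2D,z_3,\dots,z_K)$. At $X=1$, the weighted hinge and DWD terms have supporting lines with slopes $-a^+_j$ and $-d^+_j$, where

$$
a^+=\Big(0,\,1-\alpha,\,\frac{1-\alpha}2,\dots,\frac{1-\alpha}2\Big),\qquad d^+=\Big(1,\,\alpha,\,\frac{1+\alpha}2,\dots,\frac{1+\alpha}2\Big).
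$$

For $j\ge3$ this uses the hinge subgradient $-1/(2w_j)\in(-1,0)$. Define $a^-$ and $d^-$ by the exchange. The vectors $a^++d^+$, $a^-+d^-$ and $d^++d^-$ each have equal entries. So the sum of all the supporting lines is constant in $(u^+,u^-,\delta)\in H^3$, and the candidate is optimal.

At any other minimizer, every term must touch its supporting line. This forces

$$
u_j^\pm=1,\quad\delta_j=z_j-1\quad(j\ge3),\qquad u_1^+,\,u_2^-\ge1,\qquad u_1^++\delta_1=u_2^-+\delta_2=2.
$$

Thus label $K$ is never predicted when ties go to the smallest label. Moreover, the candidate is the only minimizer invariant under the symmetry that exchanges the two points and the labels 1 and 2.

Now let $\ell_n\to\ell_S$ uniformly, with each $\ell_n$ convex on $\mathbb R$ and strictly convex on $[2,\infty)$. The risks converge uniformly to a coercive function. Their minimizers therefore exist, stay bounded, and accumulate only at hinge minimizers. So for large $n$, every minimizer has $u_K^\pm<2$.

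Averaging a minimizer with its mirror image gives a symmetric minimizer. These converge to the candidate, so they have $u_1^+=u_2^->2$ for large $n$. Along a segment joining two minimizers, every convex term of the risk is affine. By strict convexity, all minimizers share these values of $u_1^+$ and $u_2^-$. Label $K$ is therefore strictly beaten at both points. ■
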